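\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[authoryear]{natbib}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\vgamma}{\boldsymbol{\gamma}}
\newcommand{\vrho}{\boldsymbol{\rho}}
\newcommand{\vDelta}{\boldsymbol{\Delta}}
\newcommand{\hrho}{\widehat{\boldsymbol{\rho}}}
\newcommand{\Err}{\operatorname{Err}}

\title{Optimal and dimension-free error rates for posterior inclusion probabilities in importance-weighted variational inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A factorised Bernoulli approximation can recover the posterior inclusion probabilities in Bayesian variable selection, provided that it is fitted with the variational R\'enyi importance-weighted bound. Mai, Quiroz and Tran recently proved this with error $O(N^{-1/4})$, where $N$ is the number of importance samples. Their theorem assumes that the maximiser stays in a fixed compact set, and its constant is exponential in the number of predictors. We improve the rate to $O(N^{-1/2})$, remove the assumption, and obtain a finite-sample bound with absolute constants. The bound depends on the posterior through its likelihood ratio to the product of its marginals, and through the iterated logarithm of the smallest model probability. If $M$ is one plus the $\chi^2$ divergence of the posterior from that product, then for large $N$ a suitable R\'enyi parameter gives error $O(\sqrt{M\log M/N})$ in every dimension. We prove a worst-case lower bound that matches in both $M$ and $N$ and applies to every R\'enyi parameter. We also cover posteriors for which $M$ is too large to be informative. For a fixed posterior we identify the leading term of the error, and show that a linear combination of two fits cancels it and has error $O(N^{-1})$.
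\end{abstract}

\section{Introduction}\label{sec:intro}

The usual summary of a spike-and-slab analysis \citep{mitchell1988} is the vector of posterior inclusion probabilities (PIPs). With $p$ predictors, each PIP is a sum over a space of $2^p$ models and must in general be approximated. Factorised variational approximations are cheap and report such probabilities directly, but when they are fitted with the evidence lower bound they can be badly wrong for correlated predictors \citep{carbonetto2012}. This paper determines how accurate they become when they are fitted with an importance-weighted objective.

One response to the problem is to enlarge the variational family; see \citet{li2026} and \citet{huang2026} for recent proposals with contraction guarantees. Another is to change the divergence, which changes the features of the target that a factorised approximation reproduces \citep{minka2005,margossian2024}. The variational R\'enyi importance-weighted (VR-IWAE) bound of \citet{daudel2023} combines the objectives of \citet{burda2016} and \citet{li2016}, and has two parameters: a sample size $N$ and a R\'enyi parameter $\alpha\in[0,1)$. For fixed $\alpha$, large-$N$ expansions are known for the bound \citep{domke2018,daudel2023} and for its gradient \citep{daudel2024,daudel2026}. For $\alpha=0$, \citet{cherief2025} show that the maximiser converges to a minimiser of the weight variance. The work closest to ours is \citet{mai2026}, who observed that a rescaled VR-IWAE gap approaches the forward Kullback--Leibler (KL) divergence when $\alpha\to0$ and $N\alpha\to\infty$. Their main theorem bounds the PIP error of the optimised product-Bernoulli approximation by
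\begin{equation}\label{eq:previous}
C\sqrt{\alpha+\frac1{N\alpha}},
\end{equation}
which is $O(N^{-1/4})$ at best. To our knowledge this is the strongest existing guarantee for the method. It assumes that the maximiser lies in $[\varepsilon,1-\varepsilon]^p$ for all $N$ and $\alpha$, and the constant produced by the proof is at least $2^{-1/2}\{(1-\varepsilon)/\varepsilon\}^p$.

Two questions remain. What is the true rate in $N$? And must $N$ grow exponentially with the number of predictors, or only with the amount of posterior dependence among them? We show that the rate is $N^{-1/2}$, and that in Gaussian regression the number of predictors by itself costs only a logarithm. Our starting point is an exact identity for the error at a stationary point, which avoids the square root lost in passing from objective values to parameters. The main difficulty is to control the importance weights at the unknown maximiser. In high dimensions many PIPs are tiny, so a fitted distribution with accurate marginals can still have an enormous likelihood ratio to the product of the true marginals. We handle this by proving that the product of the marginals nearly maximises the R\'enyi bound, with a deficit that does not involve $p$.

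We make three contributions. First, we prove a dimension-free bound on the PIP error of every global maximiser, for every $N$, every $\alpha\in(0,1)$ and every posterior with full support (Theorem~\ref{thm:upper}). For a fixed posterior it has the order of the square of \eqref{eq:previous}. Second, we show that the tuned bound is optimal up to an absolute constant, jointly in the sample size and the strength of dependence (Theorem~\ref{thm:lower}). Third, we find the leading term of the error for a fixed posterior (Theorem~\ref{thm:expansion}). This gives the exact constant in the rate $N^{-1/2}$ and an extrapolated estimate with error $O(N^{-1})$.

Section~\ref{sec:method} states the results, Section~\ref{sec:regression} applies them to Gaussian linear regression, and Section~\ref{sec:conclusion} discusses their limits. Auxiliary lemmas and all proofs are in the supplementary Sections~\ref{sec:additional} and~\ref{sec:proofs}.

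\section{Methodology}\label{sec:method}

\subsection{The collapsed posterior and the importance-weighted objective}

Let $\vgamma\in\{0,1\}^p$ be the vector of inclusion indicators, and let $P(\vgamma)=p(\vgamma|\mathbf y)$ be its posterior once all other parameters have been integrated out. Our only standing assumption is that $P(\vgamma)>0$ for all $\vgamma$, which is automatic in the model of Section~\ref{sec:regression}. The PIPs form the vector $\vrho^\star=\E_P[\vgamma]$. For $\vrho\in[0,1]^p$, write
\[
q_{\vrho}(\vgamma)=\prod_{j=1}^p\rho_j^{\gamma_j}(1-\rho_j)^{1-\gamma_j},
\qquad
U_{\vrho}=\frac{P}{q_{\vrho}},
\qquad
\beta=1-\alpha .
\]
With independent draws $\vgamma^{(1)},\dots,\vgamma^{(N)}$ from $q_{\vrho}$, the VR-IWAE objective is
\begin{equation}\label{eq:objective}
\ell_N^{(\alpha)}(\vrho)=\log p(\mathbf y)+\frac1\beta\,\E\log\left(\frac1N\sum_{i=1}^NU_{\vrho}(\vgamma^{(i)})^{\beta}\right).
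\end{equation}
An expectation without a subscript refers to these draws. Let $\hrho_{N,\alpha}$ be a global maximiser of \eqref{eq:objective} over $[0,1]^p$, and define
\[
\Err_{N,\alpha}(P)=\|\hrho_{N,\alpha}-\vrho^\star\|_\infty
=\max_{1\le j\le p}\left|\widehat\rho_{j,N,\alpha}-\Pr(\gamma_j=1|\mathbf y)\right|.
\]
If there are several maximisers, our statements hold for any choice among them. The letters $c$ and $C$ denote positive absolute constants, whose values may change between occurrences. Constants that depend on the posterior are written $c_P$ and $C_P$.

We measure posterior dependence by comparing $P$ with the product of its marginals, $q^\star=q_{\vrho^\star}$. Put $U^\star=P/q^\star$ and $W=\log U^\star$, and define
\begin{equation}\label{eq:measures}
K=\E_P[W],\qquad
L=1+\left(\E_P|W|^3\right)^{1/3},\qquad
\eta_N=\E_P\left[\min\left\{1,\frac{U^\star}{N}\right\}\right].
\end{equation}
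Here $K=\KL(P\|q^\star)$ is the total correlation of the indicators, and $0\le K\le L-1$. The quantity $\eta_N$ is a smoothed version of the posterior mass of the models whose weight exceeds $N$. All three are unchanged if any number of independent indicators is appended to $\vgamma$. We also need
\[
\Lambda=3+\log\frac1{\min_{\vgamma}P(\vgamma)},
\]
which enters only through $\log\Lambda$. In Gaussian regression with $n$ observations, $\log\Lambda=O(\log(n+p))$; see Proposition~\ref{prop:regression}.

\subsection{A dimension-free bound on the inclusion probability error}

Fix $\vrho\in(0,1)^p$ and normalise the tempered weights by setting
\[
\mu_{\vrho}=\E_{q_{\vrho}}[U_{\vrho}^{\beta}]\le1,
\qquad
X_i=\frac{U_{\vrho}(\vgamma^{(i)})^\beta}{\mu_{\vrho}}.
\]
The variational gap then splits into a R\'enyi part and a finite-sample part, both nonnegative:
\begin{equation}\label{eq:split}
\beta\left\{\log p(\mathbf y)-\ell_N^{(\alpha)}(\vrho)\right\}=\log\frac1{\mu_{\vrho}}+J_{\vrho},
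\qquad
J_{\vrho}=-\E\log\left(\frac1N\sum_{i=1}^NX_i\right).
\end{equation}
The error at a stationary point splits in the same way. To state this, define the nonnegative functions $\varphi(z)=z-\log(1+z)$ and $\psi(u)=\alpha+\beta u-u^\beta$, and put
\begin{equation}\label{eq:loo}
\begin{gathered}
\mathbf s=\vgamma^{(1)}-\vrho,\qquad
B=1+\sum_{i=2}^NX_i,\qquad
Z=\frac{X_1-1}{B},\qquad
\theta=1-\frac1B,\\
A=N\,\E\left[\frac\alpha B+\frac\beta{B^2}\right],\qquad
R=\frac{\beta\theta Z^2}{1+Z}-\varphi(Z).
\end{gathered}
\end{equation}
Thus $B$ is the sum of the weights after the first has been replaced by its mean. This replacement comes from the leave-one-out baselines used to reduce gradient variance \citep{mnih2016,lievin2020,daudel2026}. We use it to locate the zeros of the gradient.

\begin{lemma}\label{lem:identity}
Let $N\ge1$ and $0\le\alpha<1$. The objective \eqref{eq:objective} attains its maximum over $[0,1]^p$, and every maximiser lies in $(0,1)^p$. Every stationary point $\vrho\in(0,1)^p$ satisfies
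\begin{equation}\label{eq:identity}
\beta(\vrho-\vrho^\star)=-\E\left[\mathbf s\,\psi\big(U_{\vrho}(\vgamma^{(1)})\big)\right]+\frac{\mu_{\vrho}N}{A}\,\E[\mathbf sR].
\end{equation}
Moreover, $|R|\le\varphi(Z)$ and $A\ge\alpha+\beta/N$, and at every stationary point
\begin{equation}\label{eq:aposteriori}
\beta\|\vrho-\vrho^\star\|_\infty\le1-\mu_{\vrho}+\frac{N\,\E\varphi(Z)}{\alpha+\beta/N}.
\end{equation}
\end{lemma}

The right-hand side of \eqref{eq:aposteriori} involves the weights at the fitted distribution, about which we have assumed nothing. Lemma~\ref{lem:comparison} in the supplement compares $N\E\varphi(Z)$ with $J_{\vrho}$. By \eqref{eq:split}, a maximiser can have a larger value of $J$ than $\vrho^\star$ only by as much as it gains in the R\'enyi part. The next result shows that this gain is of third order in $\alpha$, uniformly in the dimension.

\begin{proposition}\label{prop:renyi}
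There are absolute constants $c,C>0$ such that, for every $p$, every $P$ and $0<\alpha\le c/L$,
\[
\sup_{\vrho\in(0,1)^p}\log\mu_{\vrho}\le\log\mu_{\vrho^\star}+C\alpha^3L^3 .
\]
\end{proposition}

Maximising $\mu_{\vrho}$ amounts to minimising a R\'enyi divergence over product distributions. For two factors, this minimum is the R\'enyi mutual information studied by \citet{tomamichel2018} and \citet{lapidoth2018}. To obtain uniformity in the number of factors, we transfer a self-normalised inequality \citep{delapena2004,bercu2008} from $q^\star$ to $P$. The self-normaliser is a sum of functions of single indicators, so it has the same mean under both distributions.

We can now state the main result.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for every $p\ge1$, every positive distribution $P$ on $\{0,1\}^p$, every $N\ge1$ and every $0<\alpha<1$,
\begin{equation}\label{eq:main}
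\Err_{N,\alpha}(P)\le2\alpha K+C\left(\alpha^2L^3+\frac{\eta_N}{\alpha}\right)\left(1+\alpha\log\Lambda\right).
\end{equation}
The same bound holds for every stationary point whose objective value is at least $\ell_N^{(\alpha)}(\vrho^\star)$.
\end{theorem}

The quantities in \eqref{eq:measures} can be bounded in terms of $M=\E_P[U^\star]=1+\chi^2(P\|q^\star)$. Since $\E_P[e^{W}]=M$ and $\E_P[e^{-W}]=1$, the Jensen and Markov inequalities give
\begin{equation}\label{eq:chi}
K\le\log M,\qquad L\le C(1+\log M),\qquad\eta_N\le M/N .
\end{equation}
Substitution in \eqref{eq:main} yields the following rates.

\begin{corollary}\label{cor:rate}
\begin{enumerate}
\item[(i)] For all $N\ge1$ and $0<\alpha<1$,
\[
\Err_{N,\alpha}(P)\le C_P\left(\alpha+\frac1{N\alpha}\right).
\]
In particular, the error is $O(N^{-1/2})$ when $\alpha\asymp N^{-1/2}$.
\item[(ii)] Suppose that $L\le d$ and $\eta_N\le\eta\le\min\{d^{-3},(\log\Lambda)^{-2}\}$. Then $\alpha=\sqrt{\eta/d}$ gives
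\[
\Err_{N,\alpha}(P)\le C\sqrt{d\eta}.
\]
\end{enumerate}
\end{corollary}

Part (i) contains Theorem~1 and Corollary~1 of \citet{mai2026}, with twice the exponent and without parts (ii) and (iii) of their Assumption~1. Part (ii) allows the posterior and its dimension to change with $N$. It remains useful when a few improbable models make $M$ very large, because for every $t>0$,
\[
\eta_N\le e^{-t}+P(W>\log N-t).
\]
The sufficient sample size is therefore governed by an upper quantile of $W$. \citet{chatterjee2018} found a criterion of this kind for importance sampling from a given proposal. Here it applies with the proposal $q^\star$, although $q^\star$ is the unknown object being estimated.

\subsection{Optimality of the bound}

The next theorem shows that no choice of $\alpha$ improves on Corollary~\ref{cor:rate}(ii) in the worst case. Let $\mathcal P(N,d,\eta)$ be the class of positive distributions on $\{0,1\}^p$, over all $p\ge1$, for which $L\le d$, $\eta_N\le\eta$ and $\log\Lambda\le\eta^{-1/2}$.

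\begin{theorem}\label{thm:lower}
There are absolute constants $c,C,d_0>0$ with the following property. If $N\ge3$, $d\ge d_0$ and $e^d/N\le\eta\le(\log N)^{-4}$, then
\begin{equation}\label{eq:minimax}
c\sqrt{d\eta}\le\inf_{0\le\alpha<1}\ \sup_{P\in\mathcal P(N,d,\eta)}\Err_{N,\alpha}(P)\le C\sqrt{d\eta}.
\end{equation}
For $\eta=e^d/N$, the conclusion also holds when the conditions $L\le d$ and $\eta_N\le\eta$ are replaced by $M\le e^d$.
\end{theorem}

In this range, the best worst-case error over a $\chi^2$ ball has the exact order $\sqrt{M\log M/N}$, including the logarithm. In the worst case, then, the sample size must be exponential in the strength of dependence.

The factor involving $\Lambda$ is needed as well. When $M$ is bounded and $\alpha=N^{-1/2}$, Theorem~\ref{thm:upper} gives an error of order at most $N^{-1/2}+(\log\Lambda)/N$. This is small once $N$ is large compared with $\log\Lambda$, and that threshold cannot be lowered.

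\begin{proposition}\label{prop:Lambda}
For every $N\ge1$ there is a positive distribution $P$ on $\{0,1\}^2$ with $M\le2$ and $\log\Lambda\le CN$ such that $\Err_{N,\alpha}(P)>1/4$ for all $0\le\alpha<1$.
\end{proposition}

\subsection{The leading error term and extrapolation}

We now hold the posterior fixed. Define
\begin{equation}\label{eq:ab}
\mathbf a=-\E_P\left[(\vgamma-\vrho^\star)W\right],\qquad
\mathbf b=\frac12\,\E_P\left[(\vgamma-\vrho^\star)U^\star\right],\qquad
\omega_{N,\alpha}=\alpha+\frac1{1+N\alpha}.
\end{equation}

\begin{theorem}\label{thm:expansion}
For all $N\ge1$ and $0\le\alpha<1$,
\begin{equation}\label{eq:expansion}
\left\|\hrho_{N,\alpha}-\vrho^\star-\alpha\,\mathbf a-\frac{\mathbf b}{1+N\alpha}\right\|_\infty\le C_P\,\omega_{N,\alpha}^2 .
\end{equation}
\end{theorem}

The term in $\mathbf a$ is the bias caused by tempering. The term in $\mathbf b$ reflects the preference of a finite-sample bound for proposals with low weight variance. They correspond to the two terms of the gradient expansion in \citet[Theorem~1]{daudel2026}, which is stated for fixed $\alpha$ and a fixed variational parameter. Theorem~\ref{thm:expansion} concerns the global maximiser and is uniform as $\alpha\to0$.

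\begin{corollary}\label{cor:exact}
\begin{enumerate}
\item[(i)] Suppose that the line segment from $\mathbf a$ to $\mathbf b$ does not contain the origin. Then there are $\alpha_P>0$ and $N_P$ such that
\[
c_P\,\omega_{N,\alpha}\le\Err_{N,\alpha}(P)\le C_P\,\omega_{N,\alpha}
\qquad\text{for }N\ge N_P,\ 0\le\alpha\le\alpha_P,
\]
and
\[
\lim_{N\to\infty}\sqrt N\inf_{0\le\alpha\le\alpha_P}\Err_{N,\alpha}(P)=\min_{t>0}\left\|t\,\mathbf a+t^{-1}\mathbf b\right\|_\infty>0 .
\]
\item[(ii)] For every $P$ and every sequence $\alpha_N\asymp N^{-1/2}$,
\[
\left\|2\hrho_{4N,\alpha_N/2}-\hrho_{N,\alpha_N}-\vrho^\star\right\|_\infty=O(N^{-1}).
\]
\end{enumerate}
\end{corollary}

Part (i) bears on annealing. Lowering $\alpha$ always tightens the variational bound, but it increases the order of the PIP error once $\alpha$ falls well below $N^{-1/2}$. Under the condition in (i), a schedule with $\alpha_N\to0$ is consistent if and only if $N\alpha_N\to\infty$. Part (ii) is Richardson extrapolation, and goes beyond the rate of a single fit at the price of a second optimisation. \citet{nowozin2018} used a related cancellation to debias the value of the importance-weighted bound.

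\section{Application to Gaussian linear regression}\label{sec:regression}

Consider the model of \citet[Section~2.1]{mai2026}, which has a Gaussian slab and a $\operatorname{Beta}(a_\pi,b_\pi)$ prior on the common inclusion probability. Let the columns $\mathbf x_j\in\mathbb R^n$ of the design be centred with $\|\mathbf x_j\|^2\le n$, and let $\mathbf y_c\ne\mathbf 0$ be the centred response. Write $\mathbf X_{\vgamma}$ for the selected columns and $|\vgamma|$ for their number. The collapsed posterior is $P(\vgamma)\propto p(\vgamma)m(\vgamma)$, where
\begin{equation}\label{eq:regression}
\begin{aligned}
p(\vgamma)&=\frac{\mathrm B(a_\pi+|\vgamma|,\,b_\pi+p-|\vgamma|)}{\mathrm B(a_\pi,b_\pi)},\\
m(\vgamma)&=\det\left(\mathbf I+\mathbf X_{\vgamma}^\top\mathbf X_{\vgamma}\right)^{-1/2}
\left\{\mathbf y_c^\top\left(\mathbf I+\mathbf X_{\vgamma}\mathbf X_{\vgamma}^\top\right)^{-1}\mathbf y_c\right\}^{-(n-1)/2},
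\end{aligned}
\end{equation}
and $\mathrm B$ is the beta function.

\begin{proposition}\label{prop:regression}
For every such design and response,
\[
\Lambda\le3+\frac{n+p}{2}\log(1+np)+p\log\frac{a_\pi+b_\pi+p}{\min\{a_\pi,b_\pi\}} .
\]
\end{proposition}

Hence $\log\Lambda=O(\log(n+p))$ whenever the hyperparameters and their reciprocals grow at most polynomially in $p$. Along any such sequence of problems with bounded $M$, the choice $\alpha=N^{-1/2}$ gives
\[
\Err_{N,\alpha}(P)=O\left(\frac1{\sqrt N}+\frac{\log(n+p)}{N}\right).
\]

The condition in Corollary~\ref{cor:exact}(i) already holds in a problem with two predictors. Take $n=3$, two orthogonal centred columns of squared norm $3$, $\mathbf y_c=\mathbf x_1$ and $(a_\pi,b_\pi)=(1,2)$. On the models $(0,0),(1,0),(0,1),(1,1)$, the prior is proportional to $(3,1,1,1)$ and $m$ is proportional to $(1,2,\tfrac12,1)$. Therefore
\[
P=\tfrac1{13}(6,4,1,2),\qquad
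\vrho^\star=\tfrac1{13}(6,3)^\top,\qquad
U^\star=\left(\tfrac{39}{35},\tfrac{13}{15},\tfrac{13}{21},\tfrac{13}{9}\right),
\]
and \eqref{eq:ab} gives
\[
\mathbf a=\frac1{169}\begin{pmatrix}86\log3-8\log5-42\log7\\56\log3-30\log5-8\log7\end{pmatrix},
\qquad
\mathbf b=\frac8{4095}\begin{pmatrix}1\\7\end{pmatrix}.
\]
Uniqueness of prime factorisation shows that $a_2\ne7a_1$, so the two vectors are linearly independent. For this regression posterior, no schedule with $\alpha_N\to0$ achieves error $o(N^{-1/2})$.

\section{Conclusion and future research}\label{sec:conclusion}

The optimised factorised VR-IWAE approximation recovers inclusion probabilities at rate $N^{-1/2}$, and this rate is exact for a single fit. The sample size required is determined by the likelihood ratio between the posterior and the product of its marginals, apart from a term that is logarithmic in the size of a regression problem. Combining two fits improves the rate to $N^{-1}$.

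The results have three limits. Like those of \citet{mai2026}, they describe optima of the exact objective and do not show that a stochastic gradient method finds them. The dependence measures in \eqref{eq:measures} can themselves grow with $p$, and it would be useful to bound them under conditions on the design. Finally, the distributions that prove Theorem~\ref{thm:lower} are posteriors for suitable priors on the model space, but we have not shown that they arise under the beta-binomial prior. For that prior, our lower bound concerns the exponent of $N$ only.

\clearpage
\setcounter{section}{0}
\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Additional material}\label{sec:additional}

Throughout, $\|\cdot\|_k$ with $k<\infty$ denotes the $L^k(P)$ norm. We use three elementary facts. First, by Markov's inequality,
\begin{equation}\label{eq:tail}
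\E_P[e^{G}]\le1\quad\text{implies}\quad P(G>t)\le e^{-t}\quad\text{and}\quad\|G_+\|_3\le2 .
\end{equation}
Second, since $\varphi(z)=\int_0^zt(1+t)^{-1}\,dt$,
\begin{equation}\label{eq:phi}
\tfrac14\min\{z^2,|z|\}\le\varphi(z)\le\min\{z^2,|z|\},\qquad z\ge-\tfrac12 .
\end{equation}
Third, since $\mu_{\vrho}=\E_P[U_{\vrho}^{-\alpha}]$, Jensen's inequality gives
\begin{equation}\label{eq:mu}
\E_{q_{\vrho}}[\psi(U_{\vrho})]=1-\mu_{\vrho}\le\log\frac1{\mu_{\vrho}}\le\alpha\,\E_P[\log U_{\vrho}].
\end{equation}
At $\vrho=\vrho^\star$, the right-hand side equals $\alpha K$.

\subsection{Comparison of the finite-sample gap with its leave-one-out version}

For $\vrho\in(0,1)^p$ and $x\ge1$, define
\[
g(x)=\E\varphi\left(\frac{X_1-1}{x}\right)=\log x-\E\log(x+X_1-1),
\]
and put
\[
I_{\vrho}=Ng(N),\qquad I_{\vrho}^+=N\,\E g(B)=N\,\E\varphi(Z).
\]

\begin{lemma}\label{lem:comparison}
Let $0<\alpha<1$. Then $I_{\vrho}\le J_{\vrho}\le I^+_{\vrho}$. Furthermore, there are absolute constants $c,C>0$ such that
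\begin{equation}\label{eq:comparison}
\left(I_{\vrho}+\frac1N\right)\left(1+\frac1\alpha\log\frac1{\mu_{\vrho}}+\log\Lambda\right)\le c
\quad\text{implies}\quad
I^+_{\vrho}\le C\left(I_{\vrho}+\frac1N\right).
\end{equation}
\end{lemma}

\begin{proof}
We drop the subscript $\vrho$ and write $X=X_1$.

\medskip\noindent\textbf{Step 1: The ordering.}
Since $\E X=1$, Jensen's inequality gives
\[
g'(x)=\frac1x-\E\frac1{x+X-1}\le0,\qquad g''(x)=\E\frac1{(x+X-1)^2}-\frac1{x^2}\ge0 .
\]
Let $B_k=N+\sum_{i<k}(X_i-1)$. This is a martingale with $B_1=N$ and $B_{N+1}=\sum_iX_i$. Also, $B_k\ge1$ for $k\le N$, and $B_N$ has the law of $B$. Telescoping,
\[
J=\sum_{k=1}^N\left(\E\log B_k-\E\log B_{k+1}\right)=\sum_{k=1}^N\E g(B_k).
\]
By convexity, $\E g(B_k)$ is nondecreasing in $k$. Hence $I\le J\le I^+$.

\medskip\noindent\textbf{Step 2: Reduction to a lower tail bound.}
Put $\bar I=I+1/N$ and $H=\alpha^{-1}\log(1/\mu)$, and assume the hypothesis of \eqref{eq:comparison} with $c\le1/32$. Then $N\ge32$, so \eqref{eq:phi} gives $g(N/8)\le256\,g(N)$. Since $q_{\vrho}\le1$ and $\mu\le1$, we have $X\ge e^{-\Lambda}$, and so $g(1)=-\E\log X\le\Lambda$. As $g$ is nonincreasing,
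\[
I^+\le256\,I+N\Lambda\Pr(B<N/8).
\]
It suffices to show that $N^2\Lambda\Pr(B<N/8)\le C$.

\medskip\noindent\textbf{Step 3: Two truncation levels.}
The probability distribution $\widetilde P=P^\beta q_{\vrho}^\alpha/\mu$ satisfies
\[
\log(1/\mu)=\beta\KL(\widetilde P\|P)+\alpha\KL(\widetilde P\|q_{\vrho}).
\]
Therefore $\E[X\log X]=\KL(\widetilde P\|q_{\vrho})\le H$, and $\E[X(\log X)_+]\le H+1$. For $u_1=e^{2(H+1)}$, it follows that $\E[X;X>u_1]\le1/2$.

Next let $u_2=32N\bar I$, which lies in $[32,N]$. For $x>u_2$, \eqref{eq:phi} gives $N\varphi((x-1)/N)\ge xu_2/(16N)$. Hence $\E[X;X>u_2]\le16NI/u_2\le1/2$.

Put $u=\min\{u_1,u_2\}$ and $t=N/u\ge1/(32\bar I)$. The variables $X_i\mathbf 1\{X_i\le u\}$, $2\le i\le N$, are independent and lie in $[0,u]$. Their sum is at most $B$ and has mean at least $N/4$. The multiplicative Chernoff bound gives $\Pr(B<N/8)\le e^{-t/32}$. Since $N=tu\le tu_1$,
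\[
N^2\Lambda\Pr(B<N/8)\le t^2e^{-t/64}\exp\left\{4(H+1)+\log\Lambda-\frac1{2048\,\bar I}\right\}.
\]
The factor $t^2e^{-t/64}$ is bounded, and the last exponent is nonpositive when $c$ is small enough.
\end{proof}

\subsection{Additive functions of dependent indicators}

\begin{lemma}\label{lem:additive}
Let $T=\sum_{j=1}^px_j$, where $x_j$ is a function of $\gamma_j$ with $\E_P[x_j]=0$, and let $\sigma^2=\sum_j\E_P[x_j^2]$. Then $\|T\|_{3/2}\le C\sigma\sqrt L$.
\end{lemma}

\begin{proof}
We may assume that $\sigma>0$. Under $q^\star$, the $x_j$ are independent and have the same marginal laws as under $P$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$, valid for all real $x$, gives
\[
\E_{q^\star}\exp\left\{tT-\frac{t^2}2\left(\sum_jx_j^2+\sigma^2\right)\right\}\le1,\qquad t\in\mathbb R .
\]
This is the independent case of \citet[Lemma~B.1]{bercu2008}. Following the method of mixtures \citep{delapena2004}, we integrate $t$ against the centred normal density with variance $\sigma^{-2}$. With $Q=\sum_jx_j^2+2\sigma^2$, the result is
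\[
\E_{q^\star}\left[\frac{\sigma}{\sqrt Q}\exp\left(\frac{T^2}{2Q}\right)\right]\le1 .
\]
Since $q^\star=e^{-W}P$, this says that $\E_P[e^G]\le1$ for
\[
G=\frac{T^2}{2Q}-\frac12\log\frac{Q}{\sigma^2}-W .
\]
Moreover, $Q\ge2\sigma^2$ and $\E_P[Q]=3\sigma^2$. Applying \eqref{eq:tail} to $G$ and to $\log(Q/(3\sigma^2))$, we obtain
\[
\|T^2/Q\|_3\le2\|G_+\|_3+\|\log(Q/\sigma^2)\|_3+2\|W\|_3\le CL .
\]
H\"older's inequality now gives $\|T\|_{3/2}\le\|Q^{1/2}\|_2\,\|TQ^{-1/2}\|_6\le C\sigma\sqrt L$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
We first rule out maximisers on the boundary and then expand the gradient around $B$.

\medskip\noindent\textbf{Step 1: Maximisers exist and are interior.}
The expectation in \eqref{eq:objective} is a finite sum over samples. For a sample of probability $x>0$, the logarithm lies between $-\Lambda$ and $\log(1/x)$, so its contribution vanishes as $x\to0$. The objective is therefore continuous on $[0,1]^p$ and attains its maximum.

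Suppose that $\rho_j=0$, and let $v$ be the value of the expectation in \eqref{eq:objective}. Replace $\rho_j$ by $t\in(0,1)$. Conditionally on no draw including predictor $j$, the logarithm has mean $v-\beta\log(1-t)>v$. On the complementary event it is at least $\beta\{\log(1/t)-\Lambda\}-\log N$, which exceeds $v$ for small $t$. Thus $\vrho$ is not a maximiser. The case $\rho_j=1$ is symmetric.

\medskip\noindent\textbf{Step 2: The identity.}
Write $U=U_{\vrho}(\vgamma^{(1)})$ and $S=\sum_iX_i=B(1+Z)$. In the logit parameters, the score of $q_{\vrho}$ is $\vgamma-\vrho$. Differentiating \eqref{eq:objective} in these parameters, and using exchangeability and $\E[\mathbf s]=\mathbf 0$, gives
\[
\beta\nabla\ell_N^{(\alpha)}=N\,\E\left[\mathbf s\left(\log S-\frac{\beta X_1}{S}\right)\right].
\]
Now $X_1/S=1-\theta/(1+Z)$ and $1/(1+Z)=1-Z+Z^2/(1+Z)$. Hence
\[
\log S-\frac{\beta X_1}S=(\log B-\beta+\beta\theta)+(1-\beta\theta)Z+R .
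\]
The first bracket is independent of $\mathbf s$, and $(1-\beta\theta)Z=(\alpha/B+\beta/B^2)(X_1-1)$. Therefore
\[
\beta\nabla\ell_N^{(\alpha)}=A\,\E[\mathbf sX_1]+N\,\E[\mathbf sR].
\]
Since $\mu_{\vrho}X_1=\alpha+\beta U-\psi(U)$ and $\E[\mathbf sU]=\vrho^\star-\vrho$, we also have
\[
\mu_{\vrho}\,\E[\mathbf sX_1]=\beta(\vrho^\star-\vrho)-\E[\mathbf s\,\psi(U)].
\]
Setting the gradient to zero yields \eqref{eq:identity}.

\medskip\noindent\textbf{Step 3: The bounds.}
We have $0\le\theta\le1$ and $\theta\le\theta+X_1/B=1+Z$. The integral formula for $\varphi$ shows that $2\varphi(z)\ge z^2/(1+z)$ for $z\ge0$, and that $2\varphi(z)\ge z^2$ for $-1<z<0$. In both cases $0\le\beta\theta Z^2/(1+Z)\le2\varphi(Z)$, so $|R|\le\varphi(Z)$. Since $\E B=N$, Jensen's inequality gives $A\ge\alpha+\beta/N$. Finally, \eqref{eq:aposteriori} follows from \eqref{eq:identity}, $|s_j|\le1$, $\mu_{\vrho}\le1$ and $\E\psi(U)=1-\mu_{\vrho}$.
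\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:renyi}]
Write $\mu^\star=\mu_{\vrho^\star}$. We may assume that $\alpha L\le1/8$ and $\mu_{\vrho}\ge\mu^\star$. Factorise $r=q_{\vrho}/q^\star=\prod_jr_j$, where $r_j$ is the ratio of the two marginal probabilities of $\gamma_j$. Then $\E_{q^\star}[r_j]=1$. Define
\[
h^2=\sum_j\E_{q^\star}\left(\sqrt{r_j}-1\right)^2=2\sum_j\left(1-\E_{q^\star}\sqrt{r_j}\right).
\]
We first obtain a crude bound on $h$. We then show that moving from $q^\star$ to $q_{\vrho}$ lowers $\mu$ by at least $\alpha h^2$ at first order, and we bound the higher-order gain.

\medskip\noindent\textbf{Step 1: The bound $h^2\le15L$.}
Let $\xi=\log r-W$, so that $\mu_{\vrho}=\E_P[e^{\alpha\xi}]$ and $\E_P[e^\xi]=1$. By independence under $q^\star$,
\[
\E_P\left[\sqrt r\,e^{-W}\right]=\E_{q^\star}\sqrt r\le e^{-h^2/2}.
\]
By Markov's inequality, each of the events
\[
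\left\{\tfrac12\log r-W\le-\tfrac12h^2+\log4\right\}\qquad\text{and}\qquad\{W\le4L\}
\]
has $P$-probability at least $3/4$. On their intersection, $\xi\le-h^2+7L$. If $h^2>15L$, then on this intersection $1-e^{\alpha\xi}\ge1-e^{-8\alpha L}\ge4\alpha L$. Everywhere, $1-e^{\alpha\xi}\ge-\alpha e^\xi$. It would follow that
\[
1-\mu_{\vrho}\ge2\alpha L-\alpha>\alpha K\ge1-\mu^\star,
\]
contrary to $\mu_{\vrho}\ge\mu^\star$.

\medskip\noindent\textbf{Step 2: An additive upper bound for $\log r$.}
Define $f(x)=\log x$ for $x\ge1$, and $f(x)=2(\sqrt x-1)$ for $0<x<1$. For all $x>0$,
\[
\log x\le f(x)\le2(\sqrt x-1),\qquad|f(x)|\le2|\sqrt x-1|,
\]
and
\[
|f(x)-(x-1)|+\left|e^{f(x)}-1-(x-1)\right|+\left|e^{-f(x)}-1+(x-1)\right|\le C(\sqrt x-1)^2 .
\]
The last bound holds because its left-hand side is continuous, is $O((x-1)^2)$ near $1$, is bounded near $0$, and is $O(x)$ at infinity.

Let $F=\sum_jf(r_j)\ge\log r$. Recall that $P$ and $q^\star$ have the same marginals. Taking expectations in the inequalities above gives
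\[
-Ch^2\le\E_P[F]\le-h^2,\qquad
\sum_j\mathbb V_P[f(r_j)]\le4h^2,\qquad
\E_{q^\star}[e^{\pm F}]\le e^{Ch^2}.
\]
By Step~1, $\E_P[e^{|F|-W}]=\E_{q^\star}[e^{|F|}]\le e^{CL}$. Applying \eqref{eq:tail} to $|F|-W-CL$, and Lemma~\ref{lem:additive} to $F-\E_P[F]$, we obtain
\begin{equation}\label{eq:Fnorms}
\|F\|_3\le CL,\qquad\|F\|_{3/2}\le C\left(h^2+h\sqrt L\right).
\end{equation}

\medskip\noindent\textbf{Step 3: Expansion in $\alpha$.}
Let $t=1/(3L)\ge\alpha$. For all real $x$,
\[
|e^{\alpha x}-1|\le\alpha\left(|x|+t^{-1}e^{tx}\right),
\]
where the case $x\ge0$ follows from convexity. For $0\le v\le1$, the number $vF-W$ lies between $-W$ and $F-W$. Hence $|e^{\alpha(vF-W)}-1|\le\alpha\,\Xi$, with
\[
\Xi=|F|+|W|+3L\left(e^{-tW}+e^{t(F-W)}\right).
\]
Jensen's inequality gives $\E_P[e^{-W/L}]\le1$ and $\E_P[e^{(F-W)/L}]\le(e^{CL})^{1/L}\le C$. Thus $\|\Xi\|_3\le CL$. By H\"older's inequality and \eqref{eq:Fnorms},
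\begin{align*}
\mu_{\vrho}-\mu^\star
&\le\E_P\left[e^{\alpha(F-W)}-e^{-\alpha W}\right]
=\alpha\,\E_P\left[F\int_0^1e^{\alpha(vF-W)}\,dv\right]\\
&\le\alpha\,\E_P[F]+\alpha^2\|F\|_{3/2}\|\Xi\|_3\\
&\le-\alpha h^2+C\alpha^2Lh^2+C\alpha^2L^{3/2}h .
\end{align*}
When $\alpha L$ is below a small absolute constant, the first two terms sum to at most $-\alpha h^2/2$. Maximising over $h$ gives $\mu_{\vrho}-\mu^\star\le C\alpha^3L^3$. The result follows because $\mu^\star\ge1-\alpha K\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\vrho$ be a stationary point with $\ell_N^{(\alpha)}(\vrho)\ge\ell_N^{(\alpha)}(\vrho^\star)$. By Lemma~\ref{lem:identity}, this covers every global maximiser. Put $\zeta=\alpha^3L^3+\eta_N$, so that the second term of \eqref{eq:main} is $C\zeta(\alpha^{-1}+\log\Lambda)$. Since the error never exceeds $1$, it is enough to treat the case
\begin{equation}\label{eq:small}
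\zeta\left(\alpha^{-1}+\log\Lambda\right)\le c_0,
\end{equation}
where $c_0\le1/8$ is a small absolute constant. The constants $C$ below do not depend on $c_0$.

From \eqref{eq:small} and $L\ge1$ we obtain $\alpha L\le\sqrt{c_0}$. Hence $\beta\ge1/2$, $\alpha K\le1$ and
\begin{equation}\label{eq:small2}
\zeta(L+\log\Lambda)\le c_0 .
\end{equation}
Also, $P(U^\star<1/2)=\E_{q^\star}[U^\star;U^\star<1/2]\le1/2$, so $\eta_N\ge1/(4N)$. In particular, $N\ge2$.

\medskip\noindent\textbf{Step 1: The finite-sample gap at $\vrho^\star$.}
By \eqref{eq:mu}, $\log(1/\mu_{\vrho^\star})\le\alpha K\le1$. The normalised weight at $\vrho^\star$ therefore satisfies $X_1\le e\max\{1,U^\star(\vgamma^{(1)})\}$. Using \eqref{eq:phi},
\[
I_{\vrho^\star}\le\frac1N+\E\left[X_1\min\left\{1,\frac{X_1}N\right\}\right]
\le\frac1N+e^2\left(\frac1N+\eta_N\right)\le C\eta_N .
\]
The left-hand side of the hypothesis in \eqref{eq:comparison} is then at most $C\eta_N(L+\log\Lambda)\le Cc_0$. For small $c_0$, Lemma~\ref{lem:comparison} gives $J_{\vrho^\star}\le I^+_{\vrho^\star}\le C\eta_N$.

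\medskip\noindent\textbf{Step 2: Transfer to $\vrho$.}
By \eqref{eq:split} and the comparison of objective values,
\[
\log\frac1{\mu_{\vrho}}+J_{\vrho}\le\log\frac1{\mu_{\vrho^\star}}+C\eta_N .
\]
Using first $J_{\vrho}\ge0$ and then Proposition~\ref{prop:renyi}, we find
\[
\log\frac1{\mu_{\vrho}}\le\alpha K+C\eta_N,\qquad I_{\vrho}\le J_{\vrho}\le C\zeta .
\]
By \eqref{eq:small}, $\alpha^{-1}\log(1/\mu_{\vrho})\le K+Cc_0$. Together with \eqref{eq:small2}, this verifies the hypothesis of \eqref{eq:comparison} at $\vrho$ when $c_0$ is small. Hence $N\E\varphi(Z)=I^+_{\vrho}\le C\zeta$.

\medskip\noindent\textbf{Step 3: Conclusion.}
Substituting in \eqref{eq:aposteriori} gives
\[
\beta\|\vrho-\vrho^\star\|_\infty\le\alpha K+C\eta_N+C\zeta/\alpha .
\]
Since $\beta\ge1/2$, this proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The hypotheses imply that $d\le\log N$, and so $\eta\le d^{-4}$. The upper bound follows from Corollary~\ref{cor:rate}(ii). For the class defined by $M\le e^d$, use \eqref{eq:chi} and apply that corollary with $Cd$ in place of $d$, which is permitted when $d_0$ is large.

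For the lower bound we fix $\alpha$ and construct a posterior for which one of the two terms in \eqref{eq:identity} dominates the other. We take $d_0$ sufficiently large throughout.

\medskip\noindent\textbf{Step 1: A family of posteriors.}
For an integer $m\ge2$ and $0<w\le1/2$ with $u=2^{m-1}w\ge1$, let $p=m+1$ and
\[
\mathcal H=\{\vgamma:\gamma_1=1,\ \gamma_2=\dots=\gamma_p\},\qquad
P(\vgamma)=2^{-p}\left(1-w\gamma_1+u\mathbf 1\{\vgamma\in\mathcal H\}\right).
\]
Each of the events $\gamma_1=0$ and $\gamma_1=1$ has mass $1/2$. Also, $P$ is invariant under flipping $\gamma_2,\dots,\gamma_p$ simultaneously. All PIPs therefore equal $1/2$, and $U^\star=2^pP$. We have $U^\star=1$ on $\{\gamma_1=0\}$, $U^\star\in[1/2,1]$ off $\mathcal H$, and $U^\star\in[u,2u]$ on $\mathcal H$. Furthermore,
\[
q^\star(\mathcal H)=\frac w{2u},\qquad\frac w2\le P(\mathcal H)\le w,\qquad\Lambda\le p+4 .
\]
We choose the parameters as follows.
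\begin{enumerate}
\item[(a)] If $\alpha\ge\sqrt{\eta/d}$, take $w=1/2$ and choose $m$ so that $e^{d/2}\le u<2e^{d/2}$. Then $L\le1+\log(2u)\le d$, $M\le2u\le e^d$ and $\eta_N\le M/N\le\eta$.
\item[(b)] If $\alpha<\sqrt{\eta/d}$, take $u=N/1000$ and choose $m$ so that $\eta/4<w\le\eta/2$. Then $L\le1+\{1+\eta(\log N)^3\}^{1/3}\le3$ and $\eta_N\le1/N+w\le\eta$. If $\eta=e^d/N$, then also $M\le1+wN\le e^d$.
\end{enumerate}
In both cases $p\le C\log N$, so $\log\Lambda\le(\log N)^2\le\eta^{-1/2}$. Thus $P$ belongs to the required class.

\medskip\noindent\textbf{Step 2: Bounds common to both cases.}
Let $\vrho$ be a maximiser, and write $U=U_{\vrho}(\vgamma^{(1)})$ and $\mu=\mu_{\vrho}$. Events such as $\mathcal H$ now refer to the draw $\vgamma^{(1)}$. We may assume that $\|\vrho-\vrho^\star\|_\infty\le\sqrt{d\eta}$, since otherwise there is nothing to prove. As $p\sqrt{d\eta}\le C(\log N)^{-1/2}$, it follows that
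\[
\max_{\vgamma}\left|\frac{U_{\vrho}(\vgamma)}{U^\star(\vgamma)}-1\right|\le\tau,\qquad\tau=C(\log N)^{-1/2}\le\frac12 .
\]
Consequently $U\ge1/4$, $1/4\le\mu\le1$, $X_i\ge1/4$ and $B\ge N/4$. By \eqref{eq:loo}, \eqref{eq:phi} and Lemma~\ref{lem:identity},
\begin{equation}\label{eq:common}
|R|\le Z^2\le\frac{16(X_1-1)^2}{N^2},\qquad\alpha\le A\le4\alpha+\frac{16}N .
\end{equation}
We use the first coordinate of \eqref{eq:identity}, and note that $s_1\ge1/4$ on $\{\gamma_1=1\}$.

\medskip\noindent\textbf{Step 3: In case (a), tempering dominates.}
We have $\psi(1)=0$ and $\psi'(x)=\beta(1-x^{-\alpha})$. On $\{\gamma_1=0\}$, $|U-1|\le\tau$, so $\psi(U)\le C\alpha\beta\tau^2$. On $\mathcal H$, $U/2\ge u/4\ge e^{d/4}$, so
\[
\psi(U)\ge\int_{U/2}^U\psi'(x)\,dx\ge c\beta U\min\{1,\alpha d\}.
\]
Since $\psi\ge0$ and $\E[U;\mathcal H]=P(\mathcal H)\ge1/4$, and since $\tau$ is small,
\[
\E[s_1\psi(U)]\ge c\beta\min\{1,\alpha d\}-C\alpha\beta\tau^2\ge\frac c2\,\beta\min\{1,\alpha d\}\ge\frac c2\,\beta\sqrt{d\eta}.
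\]
For the other term, $|U^\beta-1|\le4\beta|U-1|$ because $U\ge1/4$. Hence $\mathbb V[X_1]\le C\beta^2\E[U^2]\le C\beta^2u$. By \eqref{eq:common} and $u/N\le2e^{-d/2}\eta$,
\[
\frac{\mu N}A\,|\E[s_1R]|\le\frac{C\beta^2u}{N\alpha}\le C\beta e^{-d/2}\sqrt{d\eta}.
\]
Dividing \eqref{eq:identity} by $\beta$ gives $1/2-\rho_1\ge c\sqrt{d\eta}$.

\medskip\noindent\textbf{Step 4: In case (b), the finite-sample term dominates.}
Here $\alpha\log N\le1/\log N$, so $N^{-\alpha}\ge1/2$. On $\mathcal H$ we have $u/2\le U\le4u\le N$, and so $u/4\le X_1\le16u$. It follows that, on $\mathcal H$,
\[
\frac u{8B}\le Z\le\frac{64u}N\le\frac15 .
\]
Since $\beta\theta\ge3/4$, and $\varphi(z)\le z^2/2$ for $z\ge0$, this gives $R\ge Z^2/8$ on $\mathcal H$. Now $B$ is independent of $\vgamma^{(1)}$, $\E[B^{-2}]\ge N^{-2}$ and $q_{\vrho}(\mathcal H)\ge w/(4u)$. Therefore
\[
N\,\E[s_1R;\mathcal H]\ge cN\cdot\frac wu\cdot\frac{u^2}{N^2}\ge c\eta .
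\]
Off $\mathcal H$ we have $X_1\le8$, so $N\,\E[|R|;\mathcal H^c]\le C/N\le Ce^{-d}\eta$. Since $1/N\le\eta\le\sqrt{\eta/d}$, \eqref{eq:common} gives $A\le20\sqrt{\eta/d}$. Thus
\[
\frac{\mu N}A\,\E[s_1R]\ge c\sqrt{d\eta}.
\]
On the other hand, \eqref{eq:mu} gives
\[
|\E[s_1\psi(U)]|\le\alpha\,\E_P[\log U_{\vrho}]\le\alpha(\log2+w\log N)\le2\alpha\le\frac2d\sqrt{d\eta}.
\]
It follows from \eqref{eq:identity} that $\rho_1-1/2\ge c\sqrt{d\eta}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:Lambda}]
Let $\kappa=5\cdot4^N$, and set $P(0,1)=P(1,0)=e^{-\kappa}$ and $P(0,0)=P(1,1)=1/2-e^{-\kappa}$. Both PIPs equal $1/2$, $U^\star\le2$ and $\Lambda=3+\kappa$. If $\vrho\in[1/4,3/4]^2$, then $U_{\vrho}\le16$ everywhere and $U_{\vrho}\le16e^{-\kappa}$ on $\{\gamma_1\ne\gamma_2\}$. All $N$ draws fall in that set with probability at least $4^{-N}$. Hence
\[
\ell_N^{(\alpha)}(\vrho)-\log p(\mathbf y)\le\log16-5<-\log4 .
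\]
At $\vrho=(0,0)$ the same difference equals $\log P(0,0)\ge-\log4$. No maximiser therefore lies in $[1/4,3/4]^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
Fix a compact neighbourhood $\mathcal N\subset(0,1)^p$ of $\vrho^\star$. In this proof, implied constants depend only on $P$ and $\mathcal N$. We write $\omega=\omega_{N,\alpha}$.

\medskip\noindent\textbf{Step 1: A local expansion.}
Let $0\le\alpha\le1/2$, let $\vrho\in\mathcal N$ be stationary, and put
\[
\vDelta=\vrho-\vrho^\star,\qquad\delta=\alpha+N^{-1}+\|\vDelta\|_\infty .
\]
The weights $U_{\vrho}$ and $X_i$ are uniformly bounded above and away from zero. Moreover,
\[
\mu_{\vrho}=1+O(\alpha),\quad q_{\vrho}=q^\star+O(\delta),\quad U_{\vrho}=U^\star+O(\delta),\quad X_1=U^\star(\vgamma^{(1)})+O(\delta).
\]
On the range of the weights, $\psi(u)=\alpha(u\log u-u+1)+O(\alpha^2)$. Because $P$ and $q^\star$ share their marginals,
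\begin{equation}\label{eq:orth}
\E_{q^\star}[\vgamma-\vrho^\star]=\E_{q^\star}[(\vgamma-\vrho^\star)U^\star]=\mathbf 0 .
\end{equation}
The first term on the right of \eqref{eq:identity} is therefore $\alpha\{\mathbf a+O(\delta)\}$.

For the second term, $B/N$ and $1+Z$ are bounded above and away from zero, $Z=O(N^{-1})$ and $\theta=1+O(N^{-1})$. Thus $R=(\beta-\tfrac12)Z^2+O(N^{-3})$. Since $B/N$ has mean $1$ and variance $O(N^{-1})$, Taylor's theorem gives $\E[(N/B)^k]=1+O(N^{-1})$ for $k=1,2$. Using the independence of $B$ and $\vgamma^{(1)}$, and then \eqref{eq:orth},
\[
N^2\,\E[\mathbf sR]=\tfrac12\,\E_{q^\star}\left[(\vgamma-\vrho^\star)(U^\star-1)^2\right]+O(\delta)=\mathbf b+O(\delta).
\]
Likewise, $NA=(1+N\alpha)\{1+O(N^{-1})\}$. Substituting in \eqref{eq:identity} and dividing by $\beta$ gives
\begin{equation}\label{eq:local}
\vDelta=\alpha\,\mathbf a+\frac{\mathbf b}{1+N\alpha}+O(\omega\delta).
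\end{equation}

\medskip\noindent\textbf{Step 2: Global maximisers.}
Corollary~\ref{cor:rate}(i) and the trivial bound $\Err_{N,\alpha}(P)\le1$ give
\begin{equation}\label{eq:omega}
\Err_{N,\alpha}(P)\le C_P\,\omega,\qquad N\ge1,\quad0\le\alpha<1 .
\end{equation}
If $\omega$ is below a small constant depending on $P$, then $\alpha\le1/2$ and $\hrho_{N,\alpha}\in\mathcal N$. Since $N^{-1}\le2\omega$, we have $\delta=O(\omega)$, and \eqref{eq:local} yields \eqref{eq:expansion}. For larger $\omega$, the left-hand side of \eqref{eq:expansion} is bounded, so the inequality holds after enlarging $C_P$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
For part (i), the upper bound is \eqref{eq:omega}. Let $\kappa>0$ be the distance, in the maximum norm, from the origin to the segment joining $\mathbf a$ and $\mathbf b$. Then
\[
\left\|\alpha\,\mathbf a+\frac{\mathbf b}{1+N\alpha}\right\|_\infty\ge\kappa\,\omega_{N,\alpha}.
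\]
Choose $0<\alpha_P\le1/2$ so small that $\mathcal N$ contains the ball of radius $\alpha_P$ about $\vrho^\star$, and so that the remainder in \eqref{eq:local} has norm at most $\kappa\omega_{N,\alpha}/2$ whenever $\delta\le3\alpha_P$. Let $\alpha\le\alpha_P$ and $N\ge N_P=1/\alpha_P$. If $\Err_{N,\alpha}(P)\le\alpha_P$, then \eqref{eq:local} gives $\Err_{N,\alpha}(P)\ge\kappa\omega_{N,\alpha}/2$. Otherwise, $\Err_{N,\alpha}(P)>\alpha_P\ge\alpha_P\omega_{N,\alpha}/2$. This proves the lower bound.

Now write $\alpha=tN^{-1/2}$. Theorem~\ref{thm:expansion} gives
\begin{equation}\label{eq:scaled}
\hrho_{N,\alpha}-\vrho^\star=N^{-1/2}\left(t\,\mathbf a+t^{-1}\mathbf b\right)+O(N^{-1}),
\end{equation}
uniformly for $t$ in compact subsets of $(0,\infty)$. By the two-sided bound, for large $N$ the infimum over $\alpha$ may be restricted to values of $t$ in one such subset, which we take to contain a minimiser of $\|t\,\mathbf a+t^{-1}\mathbf b\|_\infty$. The limit follows, and it is at least $2\kappa$.

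For part (ii), the pairs $(N,\alpha_N)$ and $(4N,\alpha_N/2)$ have the same value of $t$. The leading terms in \eqref{eq:scaled}, which holds for every $P$, therefore cancel in $2\hrho_{4N,\alpha_N/2}-\hrho_{N,\alpha_N}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regression}]
By Hadamard's inequality, the determinant in \eqref{eq:regression} lies in $[1,(1+n)^p]$. The eigenvalues of $\mathbf X_{\vgamma}\mathbf X_{\vgamma}^\top$ lie in $[0,np]$, so the quadratic form lies between $\|\mathbf y_c\|^2/(1+np)$ and $\|\mathbf y_c\|^2$. Hence
\[
P(\vgamma)\ge p(\vgamma)\,\frac{\min_{\vgamma'}m(\vgamma')}{\max_{\vgamma'}m(\vgamma')}\ge p(\vgamma)\,(1+np)^{-(n+p)/2}.
\]
The prior probability $p(\vgamma)$ is a ratio of two products of $p$ factors. Each factor in the numerator is at least $\min\{a_\pi,b_\pi\}$, and each factor in the denominator is at most $a_\pi+b_\pi+p$. Taking logarithms gives the result.
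\end{proof}

\end{document}
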